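# Nonmonotone refinement in convex optimization: the minimax error for every predetermined sequence of gradient tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex function with Lipschitz or Hölder continuous gradient is to be minimized on an infinite-dimensional Hilbert space, and the $k$-th gradient is available only up to an error $\tau_k$. For every predetermined sequence of positive tolerances we determine, up to absolute constant factors, the smallest worst-case expected error that a randomized method can reach. The answer is explicit and depends on the order of the tolerances. Up to constant factors, monotone refinement is the worst ordering and a W-cycle is the best. The gap between them can be a power of the number of steps. For Lipschitz gradients we obtain a necessary and sufficient condition on the tolerances for the accelerated rate $O(N^{-2})$. For stationary points of nonconvex functions with Lipschitz gradient we also determine the minimax error. There the order affects only the constants.

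**Keywords:** inexact gradient, discretization, nonmonotone refinement, minimax error.

## 1. Gradient methods with discretization errors

We study the problem

$$\min_{x\in X} f(x),$$

where $X$ is a separable infinite-dimensional real Hilbert space and $f$ is Fréchet-differentiable. In applications such as optimal control, the gradient has to be computed on a mesh. At step $k$ a method then has access to a map $g_k$ with

$$\|g_k(x)-\nabla f(x)\|\le\tau_k. \tag{1}$$

We call a sequence $\tau=(\tau_1,\dots,\tau_N)$ of positive tolerances a **schedule**. It is **monotone** if $\tau_1\ge\dots\ge\tau_N$, that is, if the discretization is never coarsened.

Sachs and Sachs (2011, Section 7) derived from their theory of nonmonotone line searches that steepest descent with predetermined step sizes $\alpha_k$ tolerates such errors if $\sum\alpha_k\tau_k<\infty$. For convex $f$, Schmidt, Le Roux and Bach (2011) showed that the accelerated gradient method keeps its rate $O(N^{-2})$ if $\sum k\tau_k<\infty$. Related estimates are due to d'Aspremont (2008) and Devolder, Glineur and Nesterov (2014). Van Dessel and Glineur (2023) optimize the tolerances in estimates of this kind. Ardestani-Jaafari, Hare and Huang (2026) distribute iterations over levels that are visited one after another.

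A second line of work lets the method draw its tolerances at random. It builds on multilevel Monte Carlo estimators, see Giles (2008), Rhee and Glynn (2015) and, for optimization, Hu, Chen and He (2021). Paing and Jacot (2026) proved that if a gradient of tolerance $t$ costs $t^{-\gamma}$ with $\gamma>2$, then the optimal cost of reaching the error $\varepsilon$ has order $\varepsilon^{-\gamma}$.

These results give sufficient conditions for particular methods, or the cost of a favourable choice of tolerances. They do not say what can be achieved with a given schedule. The goal of this paper is to answer that question for all schedules. For a finite sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ put

$$U(\sigma)=\sum_{w=1}^n\frac{\min(\sigma_1,\dots,\sigma_w)}{\sqrt w},\qquad V(\sigma)=\max_{1\le i\le n}U(\sigma_i,\dots,\sigma_n), \tag{2}$$

with $V=0$ for the empty sequence. For convex functions with $L$-Lipschitz gradient and a minimizer of norm at most $R$, we show that the minimax error of randomized methods has the order

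$$\min_\sigma\Big\{\frac{LR^2}{(n+1)^2}+\frac{R\,V(\sigma)}{\sqrt{n+1}}\Big\},$$

where $\sigma$ runs through the subsequences of $\tau$ and $n$ is its length. Thus the error is governed by the best tolerance in each window of steps, and not by a weighted sum of the tolerances. We know of no earlier lower bound for this problem that depends on the order of the tolerances.

The general theorem, which also covers Hölder continuous gradients, is stated in Section 2. In Section 3 we prove the upper bound. We use the accelerated method of Lan (2012) and an estimator of Rhee–Glynn type whose law is adapted to the upcoming part of the schedule.

The lower bound in Section 4 is the main step. It starts from the maximum of affine functions of Nemirovsky and Yudin (1983), smoothed as in Guzmán and Nemirovski (2015). Randomization is handled by near-orthogonality, as in Woodworth and Srebro (2017). The new feature is that each affine piece leans into the undiscovered directions as far as the later tolerances can conceal.

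Section 5 identifies the best and the worst ordering of given tolerances. Section 6 treats rates of convergence and total work. In Section 7 we return to the nonconvex setting of Sachs and Sachs (2011).

## 2. General setting and main theorem

Fix $L,R>0$ and $\nu\in[0,1]$. Let $\mathcal F$ be the class of convex differentiable functions on $X$ which satisfy

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad(x\ne y)$$

and have a minimizer $x_*$ in $S=\{x:\|x\|\le R\}$. We write $f_*=f(x_*)$.

A **method** knows $L,R,\nu$ and the schedule. At step $k=1,\dots,N$ it chooses $x_k\in X$ and receives $g_k(x_k)$. It then returns a point $x_{N+1}$. Each point is a measurable function of the earlier answers and of a random seed. The **minimax error** of the schedule is

$$E(\tau)=\inf_{\text{methods}}\ \sup_{f,\,g_1,\dots,g_N}\ \mathbb E\,[f(x_{N+1})-f_*],$$

where $f\in\mathcal F$ and the $g_k$ are Borel maps satisfying (1). Put

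$$p=\frac{1+3\nu}{2},\qquad H(n)=\frac{LR^{1+\nu}}{(n+1)^p},\qquad \Psi(\tau)=\min_\sigma\Big\{H(n)+\frac{R\,V(\sigma)}{\sqrt{n+1}}\Big\}. \tag{3}$$

The minimum is over all subsequences $\sigma$ of $\tau$, not necessarily consecutive, and $n\ge0$ is the length of $\sigma$. Note that $1/2\le p\le2$.

We begin with an elementary lemma. It selects a subsequence with small $V$ and records what is known about the rejected steps.

**Lemma 1** *For every schedule and every $s>0$ there are indices $0=k_0<k_1<\dots<k_m=N+1$, $m\ge1$, with the following properties. The subsequence $\sigma=(\tau_{k_1},\dots,\tau_{k_{m-1}})$ satisfies $V(\sigma)\le s$, and the numbers*

$$b_{j,l}=\min\big(\{s\}\cup\{\tau_k:\ k_{j-1}<k<k_l\}\big),\qquad 1\le j\le l\le m,$$

*satisfy*

$$B_j:=\sum_{l=j}^m\frac{b_{j,l}}{\sqrt{l-j+1}}\ge s,\qquad j=1,\dots,m. \tag{4}$$

*Proof.* Start with the empty sequence and scan $k=N,N-1,\dots,1$. Put $\tau_k$ in front of the current sequence if the resulting sequence has $U\le s$, and reject it otherwise. Let $k_1<\dots<k_{m-1}$ be the accepted indices. Then $V(\sigma)\le s$.

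We prove (4) by downward induction on $j$. If $b_{j,j}=s$, there is nothing to show. Otherwise $b_{j,j}=\tau_k$ for a rejected index $k$ with $k_{j-1}<k<k_j$. With $c_l=\min(\tau_k,\sigma_j,\dots,\sigma_{l-1})$, the rejection means

$$\sum_{l=j}^m\frac{c_l}{\sqrt{l-j+1}}>s.$$

This gives (4) if $b_{j,l}=c_l$ for all $l$, and in particular if $j=m$.

In the remaining case let $i>j$ be the first index with $b_{j,i}\ne c_i$. Since

$$b_{j,i}=\min(b_{j,i-1},\sigma_{i-1},b_{i,i})=\min(c_i,b_{i,i}),$$

we have $b_{j,i}=b_{i,i}$. Hence $b_{j,l}=\min(b_{j,i},b_{i,l})=b_{i,l}$ for $l\ge i$. As $b_{j,l}$ is nonincreasing in $l$, it follows that $b_{j,j+w}\ge b_{i,i+w}$ for $0\le w\le m-i$. Therefore $B_j\ge B_i\ge s$. ■

**Theorem 1** *There is an absolute constant $C_0$ such that for all $L,R>0$, $\nu\in[0,1]$ and every schedule $\tau$*

$$\frac1{600}\,\Psi(\tau)\le E(\tau)\le C_0\,\Psi(\tau).$$

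*The upper bound is attained by a randomized method which evaluates the $g_k$ only on $S$.*

*The lower bound remains true if we require $g_k=\nabla f^{\tau_k}$, where the $f^t$ are smooth, not necessarily convex functions indexed by the tolerance alone, and if the method also receives the values $f^{\tau_k}(x_k)$.*

The last statement means that equal tolerances may be required to use the same discretized function. It also covers line searches, provided each trial point counts as a step.

The schedule is fixed before the worst-case function is chosen. Tolerances that are selected adaptively or at random during the run are therefore not covered by the lower bound. We have not tried to optimize the constants.

## 3. A method with random waiting times

We first recall an estimate of Lan (2012), with the treatment of Hölder gradients from Devolder, Glineur and Nesterov (2014). The short proof is included.

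Let $\Pi$ be the projection onto $S$, let $y_0=v_0=0$ and $\alpha_k=2/(k+1)$. For $k=1,\dots,m$ set

$$z_k=(1-\alpha_k)y_{k-1}+\alpha_kv_{k-1},\quad v_k=\Pi(v_{k-1}-\eta k\,d_k),\quad y_k=(1-\alpha_k)y_{k-1}+\alpha_kv_k. \tag{5}$$

**Lemma 2** *Let $f\in\mathcal F$ and $\varsigma>0$. Suppose that, conditionally on the past, $d_k$ has a mean $\bar d_k$ with $\|\bar d_k-\nabla f(z_k)\|\le b$, and $\|d_k-\bar d_k\|^2$ has mean at most $\varsigma^2$. Put $B=LR^{1+\nu}m^{-p}$ and $1/\eta=2m^2B/R^2+m^{3/2}\varsigma/R$. Then*

$$\mathbb E\,[f(y_m)-f_*]\le4B+\frac{2R\varsigma}{\sqrt m}+2Rb.$$

*Proof.* Let $A_k=k(k+1)/2$, $u_k=\|v_k-v_{k-1}\|$ and $\zeta_k=d_k-\bar d_k$. Expand $f(y_k)$ at $z_k$ and use convexity. Since $A_k\alpha_k^{1+\nu}\le(1+\nu)m^{1-\nu}$, we obtain

$$A_k(f(y_k)-f_*)-A_{k-1}(f(y_{k-1})-f_*)\le k\langle\nabla f(z_k),v_k-x_*\rangle+Lm^{1-\nu}u_k^{1+\nu}.$$

The inequality $a^{1+\nu}\le1+a^2$ with $a=\sqrt m\,u_k/R$ bounds the last term by $mB+m^2Bu_k^2/R^2$. With $\beta=m^{3/2}\varsigma/(2R)$ we further have

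$$\begin{aligned}
k\langle d_k,v_k-x_*\rangle&\le\tfrac1{2\eta}\big(\|v_{k-1}-x_*\|^2-\|v_k-x_*\|^2-u_k^2\big),\\
-k\langle\zeta_k,v_k-x_*\rangle&\le\beta u_k^2+\tfrac{m^2}{4\beta}\|\zeta_k\|^2-k\langle\zeta_k,v_{k-1}-x_*\rangle,\\
k\langle\nabla f(z_k)-\bar d_k,v_k-x_*\rangle&\le2Rbk.
\end{aligned}$$

The terms with $u_k^2$ cancel by the choice of $\eta$, and $\langle\zeta_k,v_{k-1}-x_*\rangle$ has mean zero. Summation gives

$$A_m\,\mathbb E\,[f(y_m)-f_*]\le2m^2B+m^{3/2}\varsigma R+2RbA_m.$$

The claim follows from $A_m\ge m^2/2$. ■

The directions $d_k$ are produced by staying at one point for a random number of steps. Let $\sigma$ be a subsequence of the schedule of length $n\ge1$, and let $s=V(\sigma)$. Answers at steps outside $\sigma$ are ignored.

**Random waiting rule**

Let $z\in S$, let $\sigma_i$ be the first unused entry of $\sigma$, and let $K\ge0$ be an integer with $i+2^K-1\le n$. Put

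$$\theta_\ell=\min(\sigma_i,\dots,\sigma_{i+2^\ell-1})\quad(0\le\ell\le K),\qquad \pi_\ell=\frac{\theta_{\ell-1}}{2s\,2^{(\ell-1)/2}}\quad(1\le\ell\le K).$$

Draw $J=\ell$ with probability $\pi_\ell$, and $J=0$ with the remaining probability. Use the next $2^J$ entries of $\sigma$ at the point $z$. Let $G_\ell$ be the answer at the first entry with tolerance $\theta_\ell$ among $\sigma_i,\dots,\sigma_{i+2^\ell-1}$. Set

$$d=G_0\quad\text{if }J=0,\qquad d=G_0+\frac{G_J-G_{J-1}}{\pi_J}\quad\text{if }J\ge1.$$

**Lemma 3** *The random waiting rule is well defined, and*

$$\mathbb E\,2^J\le3,\qquad\|\mathbb E d-\nabla f(z)\|\le2^{-K/2}s,\qquad\mathbb E\|d-\mathbb Ed\|^2\le16s^2.$$

*Proof.* The terms of $U(\sigma_i,\dots,\sigma_n)$ with $2^{\ell-1}<w\le2^\ell$ add up to at least $\frac12 2^{\ell/2}\theta_\ell$. Hence

$$\sum_{\ell=0}^K2^{\ell/2}\theta_\ell\le2s. \tag{6}$$

This gives $\sum\pi_\ell\le1$ and $\mathbb E\,2^J\le1+\sum2^\ell\pi_\ell\le3$.

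Each $G_\ell$ is the value at $z$ of one of the maps $g_k$, so it is defined whether or not it is requested. By telescoping, $\mathbb Ed=G_K$. The first $2^K$ terms of $U(\sigma_i,\dots,\sigma_n)$ show that $2^{K/2}\theta_K\le s$, which bounds the bias. Finally, by (6),

$$\mathbb E\|d-\mathbb Ed\|^2\le\mathbb E\|d-G_0\|^2\le\sum_{\ell=1}^K\frac{4\theta_{\ell-1}^2}{\pi_\ell}\le16s^2.\qquad■$$

*Proof of the upper bound in Theorem 1.* Let $\sigma$ attain the minimum in (3). Since the waiting times might exhaust the schedule, we work in stages $j=0,1,\dots$ with $m_j=\lfloor2^{-j}n/96\rfloor$.

If $m_j=0$, the method returns $0$. Otherwise it runs (5) with $m=m_j$ and $\varsigma=4s$. The directions come from the random waiting rule at $z_k$, where $n/4<2^K\le n/2$. The stage may use $24m_j$ entries of $\sigma$. If a drawn waiting time would exceed this allowance, the stage is abandoned before these entries are used, and the next stage begins. A completed stage returns $y_{m_j}$. All stages together use at most $n/2$ entries, so the condition $i+2^K-1\le n$ always holds.

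Condition on the past at the start of a stage with $m_j\ge1$. For the analysis, complete an abandoned stage as follows. Execute the offending iteration with the drawn $J$, and execute all later iterations with exact gradients and no waiting. By Lemma 3 the total waiting time of this run has mean at most $3m_j$. So the stage is abandoned with probability at most $1/8$.

Lemma 2 applies to the completed run with $b=2s/\sqrt n$. Since $f-f_*\ge0$, the conditional contribution of the stage to the expected error is at most

$$4LR^{1+\nu}m_j^{-p}+12Rs\,m_j^{-1/2}\le4(200\cdot2^j)^2\,\Psi(\tau).$$

Here we used $m_j\ge2^{-j}n/192\ge2^{-j}(n+1)/200$.

If $m_j=0$, then $n+1\le96\cdot2^j$ and $f(0)-f_*\le LR^{1+\nu}$, so the bound $4(200\cdot2^j)^2\Psi(\tau)$ holds as well. Stage $j$ is reached with probability at most $8^{-j}$. Summation over $j$ gives the claim with $C_0=8\cdot200^2$. ■

## 4. A worst-case function for a given schedule

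For $\xi\in\mathbb R^m$ we write $\xi_{>i}=(\xi_{i+1},\dots,\xi_m)$, and similarly $\xi_{\ge i}$. Given indices $0=k_0<\dots<k_m=N+1$, let $r(k)=\max\{i:k_i\le k\}$. The next lemma gives a condition under which the $i$-th coordinate direction can be concealed until step $k_i$.

**Lemma 4** *Let $\phi\in C^\infty(\mathbb R^m)$ have bounded first and second derivatives. Assume that for $k=1,\dots,N$*

$$\xi_{>r(k-1)}=0\quad\Longrightarrow\quad\|\nabla\phi(\xi)_{>r(k)}\|\le\tau_k/4. \tag{7}$$

*Let $\theta_0>0$, and let a method be given which may also use function values. Then there are orthonormal $e_1,\dots,e_m\in X$ and smooth functions $f^t$, $t\in\{\tau_1,\dots,\tau_N\}$, with the following properties.*

*(a) The function $f(x)=\phi(\langle e_1,x\rangle,\dots,\langle e_m,x\rangle)$ satisfies $\|\nabla f^t-\nabla f\|\le t$ on $X$.*

*(b) If step $k$ is answered with the value and gradient of $f^{\tau_k}$, then $|\langle e_m,x_{N+1}\rangle|<\theta_0$ with probability at least $0.96$.*

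*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[4,\infty)$. Define a truncation of vectors $g\in\mathbb R^m$ by

$$T_t(g)_l=g_l\,\chi\big(16\|g_{\ge l}\|^2/t^2\big).$$

It changes only components in a tail of norm less than $t/2$, so $\|T_t(g)-g\|\le t/2$. It annihilates every tail of norm at most $t/4$. The map $G_t=T_t\circ\nabla\phi$ is smooth and has a bounded derivative.

For $0<\theta\le\theta_0$ let $\psi:\mathbb R\to\mathbb R$ be smooth with $\psi=0$ on $[-\theta,\theta]$, $0\le\psi'\le1$, and $\psi'=1$ outside $[-2\theta,2\theta]$. Put $\hat\xi=(\psi(\xi_1),\dots,\psi(\xi_m))$, so that $\|\xi-\hat\xi\|\le2\theta\sqrt m$. Define

$$\phi^t(\xi)=\phi(\hat\xi)+\langle G_t(\hat\xi),\xi-\hat\xi\rangle.$$

With $\Lambda=\operatorname{diag}(\psi'(\xi_l))$ we have

$$\nabla\phi^t(\xi)-\nabla\phi(\hat\xi)=(I-\Lambda)\big(G_t(\hat\xi)-\nabla\phi(\hat\xi)\big)+\Lambda\,G_t'(\hat\xi)^T(\xi-\hat\xi).$$

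Hence $\|\nabla\phi^t(\xi)-\nabla\phi(\xi)\|\le t/2+C\theta$, where $C$ does not depend on $\xi$ or $\theta$. Fix $\theta$ so small that this is at most $t$ for each of the finitely many tolerances. Then (a) holds for

$$f^t(x)=\phi^t(\langle e_1,x\rangle,\dots,\langle e_m,x\rangle)$$

and any orthonormal $e_1,\dots,e_m$.

Consider the open set $O_k=\{\xi:|\xi_l|<\theta\text{ for all }l>r(k-1)\}$. For $\xi\in O_k$ we have $\hat\xi_{>r(k-1)}=0$, and so $G_{\tau_k}(\hat\xi)_{>r(k)}=0$ by (7). Therefore

$$\phi^{\tau_k}(\xi)=\phi^{\tau_k}(\xi_1,\dots,\xi_{r(k)},0,\dots,0)\qquad\text{on }O_k. \tag{8}$$

To choose the $e_i$, consider an auxiliary run in which step $k$ is answered with the value and gradient of

$$x\mapsto\phi^{\tau_k}(\langle e_1,x\rangle,\dots,\langle e_{r(k)},x\rangle,0,\dots,0).$$

In this run the points $x_1,\dots,x_{k_i}$ depend only on the seed and on $e_1,\dots,e_{i-1}$. Suppose that these vectors have been chosen, and take an infinite orthonormal sequence orthogonal to them. By Bessel's inequality its inner products with $x_1,\dots,x_{k_i}$ tend to zero for every seed, hence in probability. So some member $e_i$ of the sequence satisfies

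$$\mathbb P\big(|\langle e_i,x_k\rangle|\ge\theta\text{ for some }k\le k_i\big)\le\frac1{25m}.$$

With probability at least $0.96$ none of these $m$ events occurs. Since $l>r(k-1)$ implies $k\le k_l$, the coordinate vector of every $x_k$ then lies in $O_k$. By (8) and induction on $k$, the actual run coincides with the auxiliary one. As $k_m=N+1$, this proves (b). ■

*Proof of the lower bound in Theorem 1.* Put

$$\varepsilon=\Psi(\tau)/2,\qquad M=(LR^{1+\nu}/\varepsilon)^{1/p},\qquad s=\varepsilon\sqrt M/R,$$

and apply Lemma 1. If $m>M$, then (3) gives $\Psi(\tau)\le LR^{1+\nu}m^{-p}+Rs/\sqrt m<2\varepsilon$, which is false. Hence $m\le M$ and

$$LR^{1+\nu}m^{-p}\ge\varepsilon,\qquad Rs/\sqrt m\ge\varepsilon. \tag{9}$$

*The slopes.* Let $u_{j,l}\in\mathbb R^m$ be the unit vector whose components $j,\dots,l$ equal $(l-j+1)^{-1/2}$ and whose other components vanish. With $b_{j,m+1}=0$ define

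$$a_j=\sum_{l=j}^m(b_{j,l}-b_{j,l+1})\,u_{j,l},\qquad j=1,\dots,m.$$

The coefficients are nonnegative and $a_j$ is supported on $\{j,\dots,m\}$. The triangle inequality gives

$$\|(a_j)_{\ge l}\|\le b_{j,l}\le s\qquad(j\le l\le m). \tag{10}$$

Let $\mathbf 1=(1,\dots,1)$. Summation by parts and (4) give

$$\langle a_j,\mathbf 1\rangle=\sum_{l=j}^mb_{j,l}\big(\sqrt{l-j+1}-\sqrt{l-j}\big)\ge\frac{B_j}2\ge\frac s2. \tag{11}$$

*The function.* With $\rho=R/(12m^{3/2})$ let

$$h(\xi)=\max\Big\{-6s\rho m,\ \max_{1\le j\le m}\big(\langle a_j,\xi\rangle-3s\rho j\big)\Big\}.$$

This function is convex and $s$-Lipschitz. Its Moreau envelope

$$h_1(\xi)=\min_y\{h(y)+(s/\rho)\|y-\xi\|^2\}$$

is convex, has a $(2s/\rho)$-Lipschitz gradient and satisfies $h-s\rho/4\le h_1\le h$. Moreover, $\nabla h_1(\xi)\in\partial h(y)$ for the minimizing $y$, and $\|y-\xi\|\le\rho/2$.

Let $h_2$ be the convolution of $h_1$ with a smooth probability density supported in the ball of radius $\rho/2$ around $0$. Then $h_2$ is smooth and convex, and $h_2\ge h-s\rho$. The gradient $\nabla h_2(\xi)$ lies in the convex hull of the slopes of those pieces of $h$ which are active somewhere within distance $\rho$ of $\xi$. Also

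$$\|\nabla h_2(\xi)-\nabla h_2(\xi')\|\le2s\min\{1,\|\xi-\xi'\|/\rho\}\le2s\rho^{-\nu}\|\xi-\xi'\|^\nu.$$

We set

$$\phi=\omega h_2,\qquad\omega=\min\Big\{\frac14,\frac{L\rho^\nu}{2s}\Big\}.$$

At $\xi_*=-R\,\mathbf 1/\sqrt m$, (11) gives $\langle a_j,\xi_*\rangle\le-6s\rho m$ for all $j$. So $h$ equals its minimum $-6s\rho m$ within distance $\rho$ of $\xi_*$, and $\xi_*$ minimizes $h_2$ with the same value. Since $\|\xi_*\|=R$, the function $f$ built from $\phi$ as in Lemma 4 belongs to $\mathcal F$.

*Verification of (7).* Let $i=r(k-1)+1$ and $\xi_{\ge i}=0$. Within distance $\rho$ of $\xi$ we have $|\langle a_j,\cdot\rangle|\le s\rho$ for all $j\ge i$. There the $i$-th piece strictly exceeds all pieces with $j>i$. Hence

$$\nabla h_2(\xi)\in\operatorname{conv}\{0,a_1,\dots,a_i\}.$$

For $j\le i$ we have $k_{j-1}<k<k_{r(k)+1}$. So (10) gives

$$\|(a_j)_{>r(k)}\|\le b_{j,r(k)+1}\le\tau_k.$$

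As $\omega\le1/4$, (7) follows.

*The error.* Apply Lemma 4 with $\theta_0=\rho$. With probability at least $0.96$ the coordinate vector $\xi$ of $x_{N+1}$ satisfies $|\xi_m|<\rho$. The $m$-th piece then shows

$$h_2(\xi)\ge-2s\rho-3s\rho m\ge-5s\rho m.$$

By (9),

$$f(x_{N+1})-f_*\ge\omega s\rho m\ge\min\Big\{\frac{Rs}{48\sqrt m},\frac{LR^{1+\nu}}{288\,m^p}\Big\}\ge\frac\varepsilon{288}.$$

The expected error is therefore at least $0.96\,\Psi(\tau)/576=\Psi(\tau)/600$. ■

The proof also shows that no search over subsequences is needed. For any target $\varepsilon>0$, define $M$ and $s$ as above and perform the scan of Lemma 1, which takes $O(N^2)$ operations. If $m>M$, the method of Section 3 applied to the accepted subsequence has expected error at most $2C_0\varepsilon$. If $m\le M$, then $E(\tau)\ge\varepsilon/300$.

## 5. Monotone and nonmonotone refinement

Suppose now that the tolerances $t_1\le\dots\le t_N$ are given and only their order is free. Put $t_0=0$. We say that a schedule has at most $q$ **sweeps** if it is a concatenation of at most $q$ monotone schedules. Thus $q=1$ means monotone refinement, and $q=N$ is no restriction. Define

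$$D_{n,q}=\sum_{r=1}^n\frac{t_r-t_{r-1}}{\sqrt{\min(r,q)}},\qquad\Phi_q=\min_{0\le n\le N}\{H(n)+R\,D_{n,q}\}.$$

In particular $D_{n,1}=t_n$.

**Theorem 2** *Let $q\ge1$ be an integer.*

*(a) Every ordering $\tau$ of $t_1,\dots,t_N$ with at most $q$ sweeps satisfies $\Psi(\tau)\ge\Phi_q/6$.*

*(b) Some ordering with at most $q$ sweeps satisfies $\Psi(\tau)\le4\Phi_q$.*

*(c) Every ordering satisfies $\Psi(\tau)\le2\Phi_1$.*

*Hence, up to absolute constant factors, the smallest minimax error with $q$ sweeps is $\Phi_q$, and the monotone ordering has the largest minimax error of all orderings.*

*Proof.* (a) The empty subsequence has the value $H(0)\ge\Phi_q$ in (3). Let $\sigma$ be a subsequence of length $n\ge1$, and put $n'=\lceil n/2\rceil$. For $t>0$, consider the maximal blocks of consecutive entries of $\sigma$ which exceed $t$, and denote their lengths by $\ell$. Bounding the maximum in (2) from below by the mean, we get

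$$nV(\sigma)\ge\int_0^\infty\sum_{\text{blocks}}\ \sum_{w=1}^{\ell}\frac{\ell-w+1}{\sqrt w}\,dt\ge\frac12\int_0^\infty\sum_{\text{blocks}}\ell^{3/2}\,dt.$$

Let $t_{r-1}\le t<t_r$ with $r\le n'$. At most $r-1$ entries are at most $t$. So there are at most $r$ blocks, and their total length is at least $(n+1)/2$. There are also at most $q$ blocks, because the entries exceeding $t$ form an initial segment of each sweep. By convexity,

$$\sum_{\text{blocks}}\ell^{3/2}\ge\frac{((n+1)/2)^{3/2}}{\sqrt{\min(r,q)}}.$$

Hence $V(\sigma)/\sqrt{n+1}\ge2^{-5/2}D_{n',q}$. Together with $H(n)\ge H(n')/4$ this proves (a).

(b) Let $n$ attain $\Phi_q$. If $n=0$, the monotone ordering will do. Otherwise let $Q$ be the largest power of two with $Q\le\min(q,n)$, and let $b=\lfloor n/Q\rfloor$. Then $n/2<Qb\le n$.

Arrange $t_1,\dots,t_{Qb}$ in a sequence $\sigma$ of $Q$ sweeps of length $b$. The last entries of the sweeps are $t_1,\dots,t_Q$. They are placed so that, for each power of two $P\le Q$, the positions divisible by $Qb/P$ carry $t_1,\dots,t_P$. The other positions receive $t_{Q+1},\dots,t_{Qb}$, in nonincreasing order within each sweep. To obtain $\tau$, put all remaining tolerances in nonincreasing order in front of the first sweep.

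Let $t_{r-1}\le t<t_r$ with $r\le n$. We claim that every block of entries of $\sigma$ exceeding $t$ has length at most $2Qb/\min(r,q)$. This is clear for $r=1$. For $r\ge2$, let $P$ be the largest power of two with $P\le\min(r-1,q)$. Then $P\le Q$ and $2P\ge\min(r,q)$, and no block contains a position divisible by $Qb/P$. This proves the claim.

Since $\sum_{w\le\ell}w^{-1/2}\le2\sqrt\ell$, integration over $t$ gives $V(\sigma)\le2\sqrt{2Qb}\,D_{n,q}$. Also $H(Qb)\le4H(n)$, and (b) follows.

(c) The subsequence formed by the $n$ smallest tolerances has $V\le2\sqrt n\,t_n$. ■

In the ordering of part (b), every second sweep ends on a finer level, every fourth on a still finer one, and so on. This is the pattern in which a multigrid W-cycle visits its levels.

For later use let $n\ge1$ and $\bar q=\min(q,n)$. Summation by parts gives

$$D_{n,q}=\sum_{r<\bar q}\Big(\frac1{\sqrt r}-\frac1{\sqrt{r+1}}\Big)t_r+\frac{t_n}{\sqrt{\bar q}}\ \ge\ \frac14\sum_{r\le\bar q}r^{-3/2}t_r. \tag{12}$$

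## 6. Rates of convergence and total work

For an infinite schedule put $\Psi_N=\Psi(\tau_1,\dots,\tau_N)$. The method of Section 3 depends on $N$, but this dependence can be removed.

**Theorem 3** *For every predetermined infinite schedule there is a single randomized method which, after each number $N$ of steps, provides a point $\bar x_N$ with*

$$\mathbb E\,[f(\bar x_N)-f_*]\le16\,C_0\Psi_N$$

*for all $f\in\mathcal F$ and all $g_k$ satisfying (1). Consequently, a worst-case expected error $O(\varepsilon_N)$ is attainable if and only if $\Psi_N=O(\varepsilon_N)$.*

*Proof.* Let $N_0=0$, and let $N_{j+1}$ be the first $N$ with $\Psi_N<\Psi_{N_j}/4$, or $\infty$ if there is none. If $N_{j+1}$ is finite, split an optimal subsequence for $\Psi_{N_{j+1}}$ into its part up to step $N_j$ and the rest.

Neither part has a larger $V$ than the whole. So the longer part has a value of at most $4\Psi_{N_{j+1}}<\Psi_{N_j}$ in (3), and it must be the second part. By Theorem 1, the steps $N_j+1,\dots,N_{j+1}$ alone produce a point with expected error at most $4C_0\Psi_{N_{j+1}}$.

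We use this point for $N_{j+1}\le N<N_{j+2}$, where $\Psi_{N_{j+1}}\le4\Psi_N$. For $N<N_1$ we use the point $0$, whose error is at most $\Psi_0\le4\Psi_N$. The necessity of the condition follows from the lower bound in Theorem 1. ■

**Corollary 1** *Let $\nu=1$. The worst-case expected rate $O(N^{-2})$ is attainable if and only if there are $c,C>0$ such that, for all large $N$, the schedule $(\tau_1,\dots,\tau_N)$ has a subsequence $\sigma$ of length at least $cN$ with*

$$V(\sigma)\le CN^{-3/2}.$$

*For a monotone schedule this holds if and only if $\tau_k=O(k^{-2})$.*

*Proof.* By (3), the first condition is equivalent to $\Psi_N=O(N^{-2})$. For a monotone schedule, a subsequence of length $n$ has $V(\sigma)\ge\sqrt n\,\tau_N$, so $\tau_N=O(N^{-2})$ is necessary. For sufficiency take the steps $N/2<k\le N$. ■

**Example.** Let $\nu=1$ and $0<\beta\le1/2$. Write $k=2^vo$ with $o$ odd, and put

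$$\tau_k=k^{-2}o^\beta=k^{\beta-2}2^{-\beta v}.$$

At every odd step the tolerance is $k^{\beta-2}$, so $\sum k\tau_k$ diverges polynomially. Nevertheless, with constants depending on $L,R,\beta$ and for $N\ge2$,

$$E(\tau_1,\dots,\tau_N)\asymp N^{-2}\quad(\beta<1/2),\qquad E(\tau_1,\dots,\tau_N)\asymp N^{-2}\log N\quad(\beta=1/2).$$

Here $\asymp$ means equality up to constant factors.

For the upper bounds take the steps $N/2<k\le N$. Any $w$ consecutive integers contain one with $2^v>w/2$. Hence $V\le CN^{\beta-2}\sum_{w\le N}w^{-\beta-1/2}$.

The lower bound for $\beta<1/2$ is $\Psi_N\ge H(N)$. Among any $r$ indices up to $N$ there is one with $2^v\le N/r$, so the sorted tolerances satisfy $t_r\ge N^{-2}r^\beta$. For $\beta=1/2$, (12) now gives $D_{n,N}\ge\frac14N^{-2}\log(n+1)$. Theorem 2(a) yields the lower bound, on distinguishing $n\ge\sqrt N$ and $n<\sqrt N$.

If the same $N$ tolerances are used in monotone order, Theorem 2(a) with $q=1$ gives a minimax error of at least

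$$c\min_n\{(n+1)^{-2}+N^{-2}n^\beta\}\ge c'N^{-4/(2+\beta)}.$$

For $\beta$ close to $1/2$, the monotone rearrangement thus worsens the error from $N^{-2}$ to at least about $N^{-8/5}$.

We next assign the cost $t^{-\gamma}$ to a gradient of tolerance $t$. This corresponds to an error $h^a$ and a cost $h^{-d}$ on a mesh of width $h$, with $\gamma=d/a$.

**Corollary 2** *Let $\gamma>0$, let $M=(LR^{1+\nu}/\varepsilon)^{1/p}$ exceed a suitable absolute constant, and let $q$ be an integer with $1\le q\le M$. Let $W$ be the infimum of $\sum_k\tau_k^{-\gamma}$ over all predetermined schedules with at most $q$ sweeps and $E(\tau)\le\varepsilon$. Then, with constants depending only on $\gamma$,*

$$W\asymp\Big(\frac R\varepsilon\Big)^\gamma\cdot\begin{cases}Mq^{-\gamma/2}+1,&\gamma\ne2,\\ Mq^{-1}+\log^3(2q),&\gamma=2.\end{cases}$$

*Proof.* Put $\delta=\varepsilon/R$, $\beta=3/(2+2\gamma)$ and $Z(q)=\sum_{r\le q}r^{-\beta\gamma}$. Note that $\beta\gamma=3/2-\beta$. The quantity $Z(q)^{1+\gamma}$ has the order $q^{1-\gamma/2}$, $\log^3(2q)$ or $1$ for $\gamma<2$, $\gamma=2$ or $\gamma>2$, respectively. Since $q\le M$, it suffices to show

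$$W\asymp\delta^{-\gamma}\big(Mq^{-\gamma/2}+Z(q)^{1+\gamma}\big).$$

Let $E(\tau)\le\varepsilon$. Theorems 1 and 2 give an $n\ge cM$ with $D_{n,q}\le C\delta$. By (12), $t_n\le C\delta\sqrt q$, so the cost is at least $n(C\delta\sqrt q)^{-\gamma}$. By (12) and Hölder's inequality,

$$Z(\bar q)^{1+\gamma}\le\Big(\sum_{r\le\bar q}r^{-3/2}t_r\Big)^\gamma\sum_{r\le\bar q}t_r^{-\gamma}\le(4C\delta)^\gamma\sum_k\tau_k^{-\gamma}.$$

Since $Z(\bar q)\ge(\bar q/q)Z(q)\ge\min(1,c)Z(q)$, the lower bound follows.

Conversely, take $n=\lceil CM\rceil>q$ and

$$t_r=c\delta r^\beta/Z(q)\quad(r\le q),\qquad t_r=c\delta\sqrt q\quad(q<r\le n).$$

These numbers are nondecreasing because $Z(q)\ge q^{\beta-1/2}$. The identity in (12) gives $D_{n,q}\le2c\delta$. For large $C$ and small $c$, the ordering of Theorem 2(b) has $E(\tau)\le\varepsilon$. Its cost is at most $(c\delta)^{-\gamma}(Z(q)^{1+\gamma}+nq^{-\gamma/2})$. ■

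For $q=1$ the work has order $M(R/\varepsilon)^\gamma$. In the worst case, monotone refinement therefore saves only a constant factor over working on the finest mesh throughout. For $\gamma>2$, a predetermined schedule with $q\asymp M^{2/\gamma}$ sweeps attains the order $\varepsilon^{-\gamma}$ that Paing and Jacot (2026) obtained with random levels, and this number of sweeps is necessary.

## 7. Nonconvex problems

Finally, consider all functions with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, where $\Delta>0$. Let $E'(\tau)$ be the minimax value of $\mathbb E\|\nabla f(x_{N+1})\|$ over this class. As before, $t_1\le\dots\le t_N$ are the sorted tolerances and $t_0=0$.

We use a function of Carmon, Duchi, Hinder and Sidford (2020), with the constants from Arjevani et al. (2023, Lemma 2). For every $m$ there is $F_m\in C^\infty(\mathbb R^m)$ with these properties:

- $F_m(0)-\inf F_m\le12m$.
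- $\nabla F_m$ is $152$-Lipschitz, and its components are bounded by $23$ in absolute value.
- $\xi_{>i}=0$ implies $\nabla F_m(\xi)_{>i+1}=0$.
- $|\xi_m|<1$ implies $\|\nabla F_m(\xi)\|>1$.

**Theorem 4** *For every schedule,*

$$\frac{\Theta}{200}\le E'(\tau)\le3\Theta,\qquad\text{where}\quad\Theta=\min_{0\le n\le N}\Big\{\sqrt{\frac{L\Delta}{n+1}}+t_n\Big\}.$$

*The upper bound is attained by a deterministic steepest descent method.*

*Proof.* Let $n$ attain the minimum. If $n=0$, return the point $0$, where $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. Otherwise start at $0$ and use only the $n$ most accurate steps, with $x^+=x-g_k(x)/L$. Taylor's expansion gives

$$f(x^+)-f(x)\le-\frac{\|\nabla f(x)\|^2}{2L}+\frac{t_n^2}{2L}.$$

So one of the $n$ evaluated points has gradient norm at most $\sqrt{2L\Delta/n}+t_n$. The point with the shortest computed gradient then has gradient norm at most $\sqrt{2L\Delta/n}+3t_n\le3\Theta$.

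For the lower bound put $\varepsilon=\Theta/2$, and let $k_1<\dots<k_{m-1}$ be the indices with $\tau_k<\varepsilon$. Then $t_{m-1}<\varepsilon$, and the definition of $\Theta$ gives $m\varepsilon^2<L\Delta$. Set

$$a=\varepsilon/92,\qquad\lambda=152a/L,\qquad\phi(\xi)=a\lambda F_m(\xi/\lambda).$$

The gradient of $\phi$ is $L$-Lipschitz, and $\phi(0)-\inf\phi\le1824\,ma^2/L\le\Delta$.

If $k$ is one of the $k_i$, the tail in (7) vanishes. Otherwise it has at most one nonzero component, of size at most $23a=\varepsilon/4\le\tau_k/4$. Lemma 4 with $\theta_0=\lambda$ gives $\|\nabla f(x_{N+1})\|>a$ with probability at least $0.96$. Finally, $0.96\,a\ge\Theta/200$. ■

## 8. Conclusions

For convex functions with Hölder continuous gradient on an infinite-dimensional Hilbert space, formula (3) gives the minimax error of randomized methods for every predetermined schedule, up to absolute constants. It replaces sufficient summability conditions on the gradient errors by a necessary and sufficient condition for any prescribed worst-case rate. It also shows that returning to coarse discretizations can improve the attainable rate. For stationary points of general nonconvex functions, the order of the tolerances affects only the constants.

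Our only assumption on the discretization is the error bound (1). Further structure, such as convex discretized functions or consistent second derivatives, may allow smaller errors. We have not determined the minimax error of deterministic methods for general schedules in the convex case.
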